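\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{Latent Factor Analysis of Gaussian Stars with Vector-Valued Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Constrained Minimum Determinant Factor Analysis (CMDFA) computes Wyner's common information of jointly Gaussian observables. For a star with one scalar latent variable and $n$ scalar observables, Hasan, Wei and Moharrer showed that the solution has rank one if no edge dominates the others, and rank $n-1$ otherwise. We extend both statements to a latent vector of any dimension $k$ and to vector observables. The star is the solution if and only if a matrix form of non-dominance holds. For three observables it suffices to test the scalar condition in each latent direction. For four or more, even testing every proper latent subspace does not suffice. If all loadings have full column rank, the solution has rank exactly $k+(n-2)r$, where $r\in\{0,\dots,k\}$ is the order of a uniquely determined dominant part of the star. If one observable is at least as informative as each of the others, the criterion becomes a triangle inequality for nuclear norms, and the common information is given by an explicit maximum over one $k\times k$ matrix.
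\end{abstract}

\section{INTRODUCTION}
Factor analysis explains the dependence among observables by latent variables, given which the observables are independent. For a Gaussian vector with covariance $\Sigma_x$, this means splitting off a noise covariance $D$ so that $\Sigma_x-D$ remains positive semidefinite. The matrix $D$ is diagonal for scalar observables and block diagonal for vector observables. CMDFA \cite{MW} selects the splitting whose latent variables carry the least information about the observables. This least amount is Wyner's common information \cite{Wyner}.

The earlier work relevant here falls into three groups. The first evaluates Gaussian common information. Formulas are known for two vectors \cite{SC} and for equicorrelated scalars \cite{XLC}, and Gaussian latent variables are known to be optimal \cite{LCCV}. The second asks when a convex program recovers a given factor model. For one factor and the trace objective, the answer is that no loading may exceed the sum of the others in absolute value \cite{Led,DP}. For several factors this condition, applied to every vector of the factor space, is only necessary. Saunderson et al.\ \cite{SCPW} restated recovery as the semidefinite feasibility problem of ellipsoid fitting, and proved that coherence below $1/2$ is sufficient, also for block diagonal noise. Sharp thresholds are now known for random instances \cite{MisW,CPTX}. The third group also describes the solution when recovery fails. For a scalar star, Hasan, Wei and Moharrer \cite{HWM} proved that CMDFA returns the star exactly when the square roots of the signal to noise ratios (SNRs) form a non-dominant vector, and that the rank is $n-1$ otherwise. They treated the trace objective in \cite{HWM2}.

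This paper extends the theorem of \cite{HWM} to stars whose nodes are vectors. The SNRs are then matrices that need not commute, so the problem does not split into scalar stars. We find a dominance condition that characterizes recovery in all dimensions, including the ordinary $k$-factor model (Theorem \ref{main}), and we determine for which $n$ and $k$ it reduces to the scalar condition (Theorem \ref{order}). For loadings of full column rank we characterize the solution in the dominant case and find its rank (Theorem \ref{dom}). For stars with a strongest observable, which include all stars with $k=1$, we make the criterion and the solution explicit (Theorem \ref{strong}). We close with bounds and two worked examples.

\section{Definitions and Notations}
All matrices are real. We write $B'$, $B^\dagger$, $N(B)$ and $\ran B$ for the transpose, pseudo-inverse, null space and range of $B$. The operator, Frobenius and nuclear norms are $\|B\|$, $\|B\|_F$ and $\|B\|_*$, and $\langle B,L\rangle=\tr B'L$. If $B$ is symmetric, $n_+(B)$ counts its positive eigenvalues, and scalar functions act on $B$ through its eigenvalues.

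Fix $n\ge2$ block sizes $d_1,\dots,d_n$ with sum $p$. If $D$ is block diagonal, $D_i$ is its $i$th diagonal block. For any other matrix $T$ with $p$ rows, $T_i$ is its $i$th block of rows.

Let $\delta:\R\to(0,\infty)$ be the inverse of $d\mapsto d^{1/2}-d^{-1/2}$, and let $g=1-1/\delta$. Thus $\delta(x)=(x+\sqrt{4+x^2})^2/4$ and
\begin{equation}\label{scalar}
\delta(x)-1=x\,\delta(x)^{1/2},\qquad g(x)=x\,\delta(x)^{-1/2}\le x .
\end{equation}

We now define dominance. Let $A$ be a $p\times k$ matrix, and put $J_i=A_i'A_i$. A direction $u\in\R^k$ is \emph{dominated by} $i$ if
\begin{equation}\label{dir}
\|A_iu\|>\sum_{j\ne i}\|A_ju\| .
\end{equation}
To test several directions at once, we replace the numbers $\pm\|A_ju\|$ by matrix square roots.

\begin{defn}
A \emph{frame} of order $r$ consists of a $k\times r$ matrix $S$ and symmetric $r\times r$ matrices $R_1,\dots,R_n$ with $R_i^2=S'J_iS$. The frame is \emph{dominant} if
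\begin{equation}\label{frame}
\sum_{i=1}^nR_i\succ0\quad\text{and}\quad\sum_{i=1}^n n_+(R_i)=r .
\end{equation}
By convention the empty frame ($r=0$) is dominant. The matrix $A$ is \emph{dominant} if it has a dominant frame of order $r\ge1$, and \emph{non-dominant} otherwise.
\end{defn}

A dominant frame of order one amounts to a dominated direction. In any dominant frame $S$ has rank $r$, because $Sy=0$ forces $R_iy=0$ for all $i$. Hence $r\le k$.

Since $\|R_iy\|=\|A_iSy\|$, the matrix $U_i=A_iSR_i^\dagger$ is a partial isometry from $\ran R_i$ onto $\ran A_iS$, and $U_iR_i=A_iS$. We say that the frame \emph{generates} the block diagonal matrix
\begin{equation}\label{gen}
D_i=\delta(U_iR_iU_i')=I+U_i(\delta(R_i)-I)U_i' .
\end{equation}
The \emph{value} of the frame is $\log\det D=\sum_i\log\det\delta(R_i)$. A dominant frame is \emph{admissible} if $\sum_ig(R_i)\succeq S'S$.

\section{Formulation of the Problem}
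Consider the star
\begin{equation}\label{model}
X_i=A_iY+Z_i\in\R^{d_i},\qquad 1\le i\le n,
\end{equation}
where $Y\sim\mathcal N(0,I_k)$ and $Z_i\sim\mathcal N(0,I_{d_i})$ are independent. Other positive definite noise covariances reduce to this case by an invertible change of coordinates within each $X_i$. The covariance of $X$ is $\Sigma_x=I+AA'$, and $J_i$ is the SNR matrix of $X_i$. The model of \cite{HWM}, with edge correlations $\alpha_i$, is the case $k=d_i=1$ and $A_i=\alpha_i/\sqrt{1-\alpha_i^2}$.

CMDFA is the problem
\begin{equation}\label{cmdfa}
\max\{\log\det D:\ D\text{ block diagonal},\ 0\prec D\preceq\Sigma_x\}.
\end{equation}
By compactness and strict concavity it has a unique solution $D^*$. We put $\Sigma_t=\Sigma_x-D^*$, and say that the star is \emph{recovered} if $D^*=I$.

Let $C(X)$ be the infimum of $I(X;\tilde Y)$ over all $\tilde Y$, Gaussian or not, given which $X_1,\dots,X_n$ are independent. Then
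\begin{equation}\label{ci}
C(X)=I(X;Y)-\tfrac12\log\det D^* .
\end{equation}
For scalar observables this is \cite[Thm.~25]{LCCV}, and the maximum entropy argument credited there to Chen and Nair also covers blocks. Indeed, $D=\mathbb E\,\mathrm{Cov}(X|\tilde Y)$ is block diagonal, $D\preceq\Sigma_x$, and $h(X|\tilde Y)\le\frac12\log\det(2\pi eD)$. For each feasible $D$, a Gaussian $\tilde Y$ with covariance $\Sigma_x-D$ gives equality.

So the star is recovered exactly when $Y$ attains the common information. We ask when this happens, and what $D^*$ and the rank of $\Sigma_t$ are when it does not.

\section{Solutions to CMDFA}
We begin with the block form of the optimality condition of \cite{MW}.

\begin{thm}\label{kkt}
A feasible $D$ equals $D^*$ if and only if there is a matrix $T$ with $(\Sigma_x-D)T=0$ and $T_iT_i'=D_i^{-1}$ for all $i$.
\end{thm}

These are the Karush--Kuhn--Tucker conditions of \eqref{cmdfa}, with multiplier $TT'$. They are necessary and sufficient because the problem is convex and $I/2$ is strictly feasible. We call $T$ a \emph{certificate}. The first subsection below characterizes recovery, and the second treats the remaining case.

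\subsection{CMDFA Non-dominant Case}
Three lemmas prepare the main theorem. The first restates Theorem \ref{kkt} for $D=I$. It says that the laws $\mathcal N(0,J_i)$ must have a coupling with sum zero, a property studied as joint mixability \cite{WW}; see also \cite{KS}.

\begin{lem}\label{mix}
The star is recovered if and only if there are matrices $V_1,\dots,V_n$ of a common size with $V_i'V_i=J_i$ and $\sum_iV_i=0$.
\end{lem}
\begin{proof}[\textbf{Proof of Lemma \ref{mix}}]
A certificate for $D=I$ is a matrix $T$ with $A'T=0$ and $T_iT_i'=I$. Given $T$, take $V_i=T_i'A_i$. Conversely, given the $V_i$, append zero rows so that they have $m\ge p$ rows. The map $A_iu\mapsto V_iu$ is a well defined isometry on $\ran A_i$. Extend it to an isometry $T_i':\R^{d_i}\to\R^m$. Then $T'A=\sum_iV_i=0$.
\end{proof}

The next two lemmas pass from frames to decompositions of $\Sigma_x$ and back.

\begin{lem}\label{feas}
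An admissible frame generates a feasible $D$. If $r\ge1$, its value is positive. If $(S,R_i)$ is dominant, then $(sS,sR_i)$ is admissible for all small $s>0$.
\end{lem}
\begin{proof}[\textbf{Proof of Lemma \ref{feas}}]
The empty frame generates $I$, so let $r\ge1$. Put $\Delta=D-I$ and $E_i=U_i\delta(R_i)^{-1/2}$. For every frame, \eqref{scalar} and \eqref{gen} give
\begin{equation}\label{ids}
\Delta E=AS,\qquad E'\Delta E=\sum_ig(R_i)=:B .
\end{equation}
For an admissible frame, $B\succeq S'S\succ0$ and $n_+(\Delta)=r$.

We use the standard argument for the reverse Cauchy--Schwarz inequality. Write $t\in\R^p$ as $Ey+w$ with $y=B^{-1}E'\Delta t$, so that $E'\Delta w=0$. If $w'\Delta w>0$, then $\Delta$ would be positive definite on a space of dimension $r+1$, which is impossible. Hence $t'\Delta t\le y'By$, and so
\[
\Delta\preceq ASB^{-1}S'A'\preceq AS(S'S)^{-1}S'A'\preceq AA' .
\]
Thus $D$ is feasible. Since $\log\delta\ge g$, the value is at least $\tr S'S>0$. The last claim follows from $\sum_ig(sR_i)=s\sum_iR_i+O(s^2)$.
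\end{proof}

\begin{lem}\label{struct}
Let $T$ be a certificate for $D^*$. Then $D^*$ is generated by a frame in which $S$ has full column rank $r$, $SS'=A'TT'A$, and
\begin{equation}\label{fix}
\sum_ig(R_i)=S'S .
\end{equation}
This frame has the following properties.
\begin{itemize}
\item[(a)] If $J_j\preceq J_i$ for some $i\ne j$, then $R_j\preceq0$.
\item[(b)] If some $A_i$ has rank $k$, then the frame is dominant and
\begin{equation}\label{rank0}
\rank\Sigma_t=k-2r+\sum_j\rank(A_jS).
\end{equation}
\end{itemize}
\end{lem}
\begin{proof}[\textbf{Proof of Lemma \ref{struct}}]
Write $D=D^*$ and $\Delta=D-I$. After multiplying $T$ on the right by an orthogonal matrix, we have $T=[E\ H]$, where $S:=A'E$ has full column rank and $A'H=0$. The equation $\Delta T=AA'T$ becomes
\[
\Delta_iE_i=A_iS,\qquad \Delta_iH_i=0 .
\]
Let $\Pi_i$ be the orthogonal projection onto $\ran\Delta_i$. It commutes with $D_i$, and $\Pi_iH_i=0$. Put
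\[
K_i=D_i^{1/2}-D_i^{-1/2},\quad W_i=\Pi_iD_i^{1/2}E_i,
\]
and $R_i=W_i'K_iW_i$. From $E_iE_i'+H_iH_i'=D_i^{-1}$ we get $W_iW_i'=\Pi_i$. Also $\Pi_iK_i=K_i$ and $K_iW_i=\Delta_iE_i=A_iS$. Therefore
\begin{equation}\label{sq}
\begin{gathered}
R_i^2=S'J_iS,\qquad W_iR_i=A_iS,\\
W_iR_iW_i'=K_i,\qquad K_i^2=A_iSS'A_i' .
\end{gathered}
\end{equation}
So $(S,R_i)$ is a frame. It generates $D$, because $U_iR_iU_i'=A_iSR_i^\dagger S'A_i'=K_i$. Since $g(0)=0$, we have $g(R_i)=W_i'g(K_i)W_i=E_i'\Delta_iE_i$. These matrices sum to $E'AS=S'S$, which proves \eqref{fix}.

(a) Write $A_j=LA_i$ with $\|L\|\le1$. Suppose that $\Delta_jv=\lambda v$ with $\lambda>0$ and $\|v\|=1$, and put $w=L'v$. The vector with $v$ in block $j$, $-w$ in block $i$ and zeros elsewhere lies in $N(A')$. Since $\Delta\preceq AA'$, it follows that $x:=w'\Delta_iw\le-\lambda$.

The function $\phi(z)=z^2/(1+z)$ is convex on $(-1,\infty)$ and vanishes at $0$, and $\phi(\Delta_l)=K_l^2$ for every $l$. As $\|w\|\le1$, the number $x$ is a convex combination of $0$ and the eigenvalues of $\Delta_i$. Hence $x>-1$, and Jensen's inequality and \eqref{sq} give
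\[
\phi(x)\le\|S'A_i'w\|^2=\|S'A_j'v\|^2=\phi(\lambda).
\]
But $\phi(x)>x^2\ge\lambda^2>\phi(\lambda)$. This contradiction shows that $\Delta_j\preceq0$, and so $R_j\preceq0$.

(b) By \eqref{sq}, $\ran\Delta_j=\ran A_jS$ for every $j$. If $Au\in\ran\Delta$, the block of rank $k$ therefore gives $u\in\ran S$. Together with $AS=\Delta E$, this shows that
\begin{equation}\label{cap}
\ran A\cap\ran\Delta=\ran AS,
\end{equation}
a space of dimension $r$. Its orthogonal complement is $N(A')+N(\Delta)$, on which the form $\Delta$ is nonpositive. So $n_+(\Delta)\le r$, and $E'\Delta E=S'S$ gives equality. Thus $\sum_in_+(R_i)=r$. Moreover $\sum_iR_i\succeq\sum_ig(R_i)=S'S$, so the frame is dominant.

If $\Sigma_tt=0$, then $AA't=\Delta t$, and \eqref{cap} gives $A't=Sy$ for some $y$. Then $t-Ey\in N(A')\cap N(\Delta)$. Hence
\[
N(\Sigma_t)=\ran E\oplus\big(N(A')\cap N(\Delta)\big).
\]
The first summand has dimension $r$. By \eqref{cap}, the second has codimension $k+\rank\Delta-r$. This proves \eqref{rank0}.
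\end{proof}

We can now state the main result. It needs no assumption on the dimensions or on the ranks of the loadings.

\begin{thm}\label{main}
The star \eqref{model} is recovered if and only if $A$ is non-dominant. More precisely,
\begin{equation}\label{sup}
I(X;Y)-C(X)=\frac12\sup\sum_{i=1}^n\log\det\delta(R_i),
\end{equation}
where the supremum is over all admissible frames, including the empty one.
\end{thm}

Dominant frames thus account for all the information that can be saved by replacing the star. For $k=d_i=1$, the first assertion is \cite[Thm.~2]{HWM}.

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
By Lemma \ref{feas}, the supremum is at most $\log\det D^*$.

For the reverse inequality, attach two more observables with $A_{n+1}=A_{n+2}=\epsilon I_k$, where $\epsilon>0$. Let $D^*_\epsilon$ be the solution for the enlarged star. Its covariance tends to $\Sigma_x\oplus I_{2k}\succ0$ as $\epsilon\to0$. For each $\eta\in(0,1)$, the matrix $\eta(D^*\oplus I_{2k})$ is therefore feasible when $\epsilon$ is small. Hence
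\[
\liminf_{\epsilon\to0}\log\det D^*_\epsilon\ge\log\det D^* .
\]
The new loadings have rank $k$, so by Lemma \ref{struct}(b), $D^*_\epsilon$ is generated by a dominant frame satisfying \eqref{fix}. They are also equal, so Lemma \ref{struct}(a) gives $R_{n+1}\preceq0$ and $R_{n+2}\preceq0$.

Delete these two matrices from the frame. This leaves $\sum_in_+(R_i)$ unchanged, and can only increase $\sum_iR_i$, $\sum_ig(R_i)$ and the value. What remains is an admissible frame of the original star with value at least $\log\det D^*_\epsilon$. With \eqref{ci}, this proves \eqref{sup}. By Lemma \ref{feas}, the supremum is positive exactly when $A$ is dominant.
\end{proof}

For the ordinary $k$-factor model the square roots can be written down.

\begin{cor}\label{kfactor}
Let all observables be scalar, with $A_i=a_i'$. The star fails to be recovered if and only if there are $r\in\{1,\dots,k\}$, a $k\times r$ matrix $S$ and a set $\mathcal I$ of $r$ indices such that the vectors $b_i=S'a_i$ satisfy
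\[
\sum_{i\in\mathcal I}\frac{b_ib_i'}{\|b_i\|}\succ\sum_{j\notin\mathcal I}\frac{b_jb_j'}{\|b_j\|}.
\]
Terms with $b_i=0$ are read as zero.
\end{cor}
\begin{proof}[\textbf{Proof of Corollary \ref{kfactor}}]
The symmetric square roots of $b_ib_i'$ are $\pm b_ib_i'/\|b_i\|$, and the displayed inequality forces $b_i\ne0$ for $i\in\mathcal I$. So the condition is \eqref{frame}.
\end{proof}

For scalar observables, a certificate for $D=I$ amounts to a correlation matrix whose null space contains $\ran A$. By \cite[Prop.~3.1]{SCPW}, Corollary \ref{kfactor} therefore also characterizes the subspaces recovered by minimum trace factor analysis. It extends the criterion of \cite{Led,DP} from lines to subspaces of every dimension.

The next theorem determines which orders have to be tested.

\begin{thm}\label{order}
(a) If $n\le3$, the star is recovered if and only if no direction is dominated.

(b) For every $n\ge4$ and $k\ge2$ there is a star that is not recovered, but has no dominant frame of any order $1\le r<k$. It can be chosen with $J_1\succeq J_j\succ0$ for all $j$.
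\end{thm}

So the scalar test \eqref{dir} is exact for all stars with given $n$ and $k$ if and only if $n\le3$ or $k=1$. A one-sided relative of (a) is due to Gu\'eant \cite{Gue}, who showed that one-dimensional projections decide the convex order between a Gaussian law and a mixture of two centered Gaussian laws. Our proof of (a) uses a classical factorization theorem \cite{Cal,CLR}: a real symmetric matrix polynomial $Q(z)$ that is positive semidefinite for all real $z$ equals $V(z)'V(z)$ for a real, possibly rectangular, matrix polynomial $V$.

\begin{proof}[\textbf{Proof of Theorem \ref{order}}]
(a) Necessity follows from Theorem \ref{main}. For sufficiency, put $J_3=0$ if $n=2$, and let
\begin{equation}\label{Q}
Q(z)=z^2J_1+z(J_3-J_1-J_2)+J_2 .
\end{equation}
Fix $u$ and put $\theta_i=(u'J_iu)^{1/2}$. Then $u'Q(z)u\ge0$ for all real $z$ if and only if $|\theta_3^2-\theta_1^2-\theta_2^2|\le2\theta_1\theta_2$. This is equivalent to $|\theta_1-\theta_2|\le\theta_3\le\theta_1+\theta_2$, which says that $u$ is not dominated.

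If no direction is dominated, we can therefore factor $Q=V'V$. Since $\tr Q(z)$ is the sum of the squared entries of $V(z)$, we have $V(z)=zV_1+V_2$. Then $V_1'V_1=J_1$ and $V_2'V_2=J_2$, and $V_3=-V_1-V_2$ satisfies $V_3'V_3=Q(1)=J_3$. Lemma \ref{mix} applies.

(b) Let $\vec1$ be the all-ones vector in $\R^k$. Take
\[
A_3=I+\tfrac1k\diag(1,\dots,k),\qquad A_4=I+\tfrac1k\vec1\,\vec1\,',
\]
$A_j=I_k$ for all other $j\ge2$, and $A_1=(1+\epsilon)\sum_{j\ge2}A_j$ with $\epsilon>0$. Then $J_1\succeq9I\succeq J_j\succ0$ for $j\ge2$. The frame $S=I$, $R_1=A_1$, $R_j=-A_j$ is dominant, so the star is not recovered.

Suppose that nonempty dominant frames of order below $k$ exist along a sequence $\epsilon\to0$. By Lemma \ref{feas}, each yields a symmetric block diagonal $\Delta=D-I\preceq AA'$ whose blocks are singular, with $\tr\Delta\ge\log\det D>0$. Divide these matrices by their norms and pass to a limit. The space $N(A')$ is given by $t_1=-A_1^{-1}\sum_{j\ge2}A_jt_j$, so it varies continuously with $\epsilon$. For the star with $\epsilon=0$ we thus obtain $\Delta\ne0$ that has singular blocks, has $\tr\Delta\ge0$, and is nonpositive on $N(A')$.

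Let $T_1=I$ and $T_j=-I$ for $j\ge2$. The columns $t$ of $T$ lie in $N(A')$, and $\tr T'\Delta T=\tr\Delta\ge0$. So each has $t'\Delta t=0$. Since $\Delta$ is semidefinite on $N(A')$, the vector $\Delta t$ is orthogonal to $N(A')$. Hence $\Delta T=AB$ for some $k\times k$ matrix $B$, that is,
\[
\Delta_1=A_1B,\qquad\Delta_j=-A_jB\quad(j\ge2).
\]
Symmetry of $\Delta_2,\Delta_3,\Delta_4$ shows that $B$ is symmetric and commutes with $A_3$ and $A_4$. Commuting with $A_3$ makes $B$ diagonal, and commuting with $A_4$ then makes it a multiple of $I$. As $\Delta_2=-B$ is singular, we get $B=0$ and $\Delta=0$, a contradiction. So every sufficiently small $\epsilon>0$ gives the required star.
\end{proof}

\subsection{Dominant Case}
We now describe the solution itself. The assumption $\alpha_i\ne0$ of \cite{HWM} becomes the assumption that every $A_i$ has rank $k$. The matrices $R_i$ of a dominant frame are then invertible. Define the \emph{residual loadings} of the frame by
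\[
\tilde A_i=(I-U_iU_i')A_i .
\]
They vanish on $\ran S$, so they describe a star with $k-r$ latent dimensions.

\begin{thm}\label{dom}
Let every $A_i$ have rank $k$. Up to the rotations $(S,R_i)\mapsto(SO,O'R_iO)$ with $O$ orthogonal, there is exactly one dominant frame such that $\tilde A$ is non-dominant and
\begin{equation}\label{sec}
\sum_{i=1}^nJ_iS\,(\delta(R_i)-I)^{-1}=S .
\end{equation}
This frame generates $D^*$. If $r$ is its order, then
\begin{equation}\label{rank}
\rank\Sigma_t=k+(n-2)r .
\end{equation}
We have $r=0$ if and only if $A$ is non-dominant. For all $n$ and $k$, every $r\in\{0,\dots,k\}$ occurs.
\end{thm}

Each of the $r$ dominant latent dimensions thus costs $n-1$ factors, and each residual dimension costs one. For $k=1$, \eqref{rank} is the alternative between ranks $1$ and $n-1$, and \eqref{sec} is equation (27) of \cite{HWM}.

\begin{proof}[\textbf{Proof of Theorem \ref{dom}}]
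\emph{Existence.} Take the dominant frame of Lemma \ref{struct}, with the notation of its proof. Each $A_iS$ has rank $r$, so \eqref{rank0} gives \eqref{rank}. Since $R_i$ is invertible, $W_i=U_i$ and $\Pi_i=U_iU_i'$. The matrix $\Pi_iE_i=D_i^{-1/2}U_i$ has full column rank, and
\[
(\Pi_iE_i)E_i'(I-\Pi_i)=\Pi_iD_i^{-1}(I-\Pi_i)=0 .
\]
Hence $E_i=\Pi_iE_i$, and by \eqref{scalar},
\begin{equation}\label{E}
E_i=U_i\delta(R_i)^{-1/2}=A_iS(\delta(R_i)-I)^{-1}.
\end{equation}
So $A'E=S$ is \eqref{sec}. Also $H_iH_i'=D_i^{-1}-E_iE_i'=I-\Pi_i$. The matrices $V_i=H_i'A_i$ sum to zero and satisfy $V_i'V_i=\tilde A_i'\tilde A_i$. By Lemma \ref{mix} and Theorem \ref{main}, $\tilde A$ is non-dominant.

\emph{Uniqueness.} Let a dominant frame have both properties, let it generate $D=I+\Delta$, and define $E$ by \eqref{E}. Then $A'E=S$, and \eqref{ids} gives $\sum_ig(R_i)=S'S$. So $D$ is feasible by Lemma \ref{feas}.

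The residual star is recovered, so there is $\tilde T$ with $\tilde A'\tilde T=0$ and $\tilde T_i\tilde T_i'=I$. Put $H_i=(I-U_iU_i')\tilde T_i$. Then $A'H=0$, $\Delta H=0$, $\Delta E=AA'E$ and $E_iE_i'+H_iH_i'=D_i^{-1}$. Thus $[E\ H]$ is a certificate, and $D=D^*$.

Consequently $K_i=U_iR_iU_i'$ is determined by the star. The identity $K_i^2=A_iSS'A_i'$ determines $SS'$, and hence $S$ up to rotation. The identity $K_iA_iS=A_iSR_i$ then determines $R_i$.

\emph{Values of $r$.} We have $r=\rank(D_i^*-I)$ for each $i$, so $r=0$ exactly when the star is recovered. To obtain a given $r$, take $A_1=\diag(nI_r,I_{k-r})$ and $A_j=I_k$ for $j\ge2$. This is a direct sum of $k$ scalar stars, exactly $r$ of which are dominant. The direct sums of their solutions and certificates satisfy Theorem \ref{kkt}, so $\rank(D_1^*-I)=r$.
\end{proof}

Scalar SNRs can always be sorted so that the first is the largest. If the matrices $J_i$ also have a largest element, then the choice of square roots is forced. Put $c_1=1$, $c_j=-1$ for $j\ge2$, and $f=\log\delta+g$. For $S\in\R^{k\times k}$ define
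\begin{equation}\label{Phi}
\Phi(S)=\sum_{i=1}^n\tr f\big(c_i(S'J_iS)^{1/2}\big)-\|S\|_F^2 .
\end{equation}
With $q(\tau)=\tau^2-1-2\log\tau$, differentiation shows that
\begin{equation}\label{f}
f(x)=\min_{\tau>0}\{q(\tau)+2x\tau\},
\end{equation}
with minimizer $\tau=\delta(x)^{-1/2}$. Hence $f(0)=0$ and $df/dx=2\delta(x)^{-1/2}=\sqrt{4+x^2}-x$.

\begin{thm}\label{strong}
Suppose that $J_1\succ0$ and $J_1\succeq J_j$ for all $j$.

(a) The star is recovered if and only if
\begin{equation}\label{nuc}
\|A_1S\|_*\le\sum_{j=2}^n\|A_jS\|_*\quad\text{for all }S\in\R^{k\times k}.
\end{equation}

(b) We have $C(X)=I(X;Y)-\frac12\max_S\Phi(S)$, and every maximizer satisfies
\[
D_i^*=\delta\big(c_i(A_iSS'A_i')^{1/2}\big),\qquad1\le i\le n.
\]

(c) If every $A_i$ has rank $k$, then every local maximizer of $\Phi$ is a global maximizer.
\end{thm}

The assumption $J_1\succ0$ loses nothing, since latent directions in $N(J_1)$ affect no observable. Sums of matrix square roots as in \eqref{fix} and \eqref{Phi} are familiar from Gaussian Wasserstein barycenters \cite{BJL}. For signed barycenters, too, the case of a single positive sign is known to be special \cite{JZ}. We do not use those results.

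\begin{proof}[\textbf{Proof of Theorem \ref{strong}}]
Fix a certificate $T$ for $D=D^*$, padded with zeros to have $m\ge k$ columns. Let $(S_*,R_i)$ be the frame of Lemma \ref{struct}. It is dominant, and $R_j\preceq0$ for $j\ge2$. Hence $n_+(R_1)=r$, and
\begin{equation}\label{signs}
R_i=c_i(S_*'J_iS_*)^{1/2},\qquad 1\le i\le n.
\end{equation}

(a) Suppose the star is recovered, and take $V_i$ from Lemma \ref{mix}. Then $\|V_iS\|_*=\|A_iS\|_*$, and \eqref{nuc} follows from the triangle inequality. If the star is not recovered, then $r\ge1$ and $\tr\sum_iR_i>0$. By \eqref{signs}, $S=[S_*\ 0]$ violates \eqref{nuc}.

(b) Equations \eqref{fix} and \eqref{signs} give $\Phi([S_*\ 0])=\log\det D$. We show that no $S$ gives more.

Let $\tau_{il}$, $1\le l\le d_i$, be the eigenvalues of $D_i^{-1/2}$ in decreasing order. From $\tr T'\Sigma_xT=\tr T'DT=p$ we obtain
\begin{equation}\label{dual}
\log\det D=\|A'T\|_F^2+\sum_{i,l}q(\tau_{il}).
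\end{equation}
Given $S$, put $M_i=S'A_i'T_i$. Choose a $k\times m$ matrix $O$ with $OO'=I$ and $\langle O,M_1\rangle=\|M_1\|_*$. Then
\begin{align*}
\|A'T\|_F^2-\|A'T-SO\|_F^2&=2\sum_i\langle O,M_i\rangle-\|S\|_F^2\\
&\ge2\sum_ic_i\|M_i\|_*-\|S\|_F^2 .
\end{align*}
Let $\sigma_{il}$ be the eigenvalues of $G_i=(A_iSS'A_i')^{1/2}$ in decreasing order. We have $\|M_i\|_*=\|G_iD_i^{-1/2}\|_*\ge\tr G_iD_i^{-1/2}$. Von Neumann's trace inequality and its reverse form for symmetric matrices \cite{HJ} give
\[
\sum_l\sigma_{il}\,\tau_{i,d_i+1-l}\le\|M_i\|_*\le\sum_l\sigma_{il}\,\tau_{il}.
\]
Use the left bound for $i=1$ and the right bound for $i\ge2$. Substituting into \eqref{dual} and applying \eqref{f} to each term yields
\[
\log\det D\ge\Phi(S)+\|A'T-SO\|_F^2 .
\]
So $\max\Phi=\log\det D$, and \eqref{ci} gives the formula for $C(X)$. At a maximizer $A'T=SO$, and so $SS'=S_*S_*'$. The formula for $D_i^*$ follows from \eqref{sq} and \eqref{signs}.

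(c) The function $\Phi$ is invariant under orthogonal transformations on the right. So we may take a local maximizer in the form $[S_0\ 0]$, where $S_0$ has full column rank $r\ge0$. Redefine $R_i=c_i(S_0'J_iS_0)^{1/2}$. These matrices are invertible, so $\Phi([S_0\ 0])$ is differentiable in $S_0$, with gradient
\[
2\sum_iJ_iS_0(\delta(R_i)-I)^{-1}-2S_0 .
\]
Hence the frame $(S_0,R_i)$ satisfies \eqref{sec}. Multiplying by $S_0'$ gives \eqref{fix}, so the frame is dominant. It remains to show that $\tilde A$ is non-dominant: the frame then generates $D^*$ by Theorem \ref{dom}, and $\Phi([S_0\ 0])=\log\det D^*$ by \eqref{fix}.

If $r=k$, then $\tilde A=0$ and we are done. Otherwise let $S_1$ be any $k\times(k-r)$ matrix, and write $A_iS_1=A_iS_0L_i+\tilde A_iS_1$. Up to $O(\epsilon^2)$, the matrix $A_i[S_0\ \ \epsilon S_1]$ equals
\[
[A_iS_0\ \ \epsilon\tilde A_iS_1]\,\exp\begin{bmatrix}0&\epsilon L_i\\-\epsilon L_i'&0\end{bmatrix}.
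\]
The exponential is orthogonal, and the two column blocks have orthogonal ranges. So, up to $O(\epsilon^2)$, the singular values are those of $A_iS_0$ together with those of $\epsilon\tilde A_iS_1$. Since $f(x)=2x+O(x^2)$, as $\epsilon\downarrow0$ we get
\[
\Phi([S_0\ \epsilon S_1])=\Phi([S_0\ 0])+2\epsilon\sum_ic_i\|\tilde A_iS_1\|_*+O(\epsilon^2).
\]
Local maximality now gives \eqref{nuc} for the residual star on the $(k-r)$-dimensional space $(\ran S_0)^\perp$. Since $\|\tilde A_iu\|=\min_y\|A_i(u-S_0y)\|$, that star satisfies the hypotheses of the theorem. By (a) it is recovered, so $\tilde A$ is non-dominant.
\end{proof}

\subsubsection{Bounds of the Solution}
The rank and the information saved can be bounded without solving \eqref{sec}.

\begin{cor}\label{bounds}
(a) Let every $A_j$ have rank $k$, and let one index $i$ dominate every nonzero direction of a subspace $\mathcal U$. Then $\rank\Sigma_t\ge k+(n-2)\dim\mathcal U$.

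(b) Under the hypotheses of Theorem \ref{strong}, let $\gamma$ be the maximum of $\sum_ic_i\|A_iS\|_*$ over $\|S\|_F\le1$. Then
\[
\frac{\gamma^2}{2\|\Sigma_x\|}\le I(X;Y)-C(X)\le\frac{\gamma^2}{2}.
\]
\end{cor}
\begin{proof}[\textbf{Proof of Corollary \ref{bounds}}]
(a) Take the frame of Theorem \ref{dom}. If $\dim\mathcal U>r$, some nonzero $u\in\mathcal U$ has $U_i'A_iu=0$. Then
\[
\|\tilde A_iu\|=\|A_iu\|>\sum_{j\ne i}\|A_ju\|\ge\sum_{j\ne i}\|\tilde A_ju\|,
\]
although $\tilde A$ is non-dominant. So $r\ge\dim\mathcal U$, and \eqref{rank} applies.

(b) The second derivative of $f$ lies in $(-2,0)$, so $2x-x^2\le f(x)\le2x$. Hence $\Phi(S)\le2\gamma\|S\|_F-\|S\|_F^2\le\gamma^2$. If $S$ attains $\gamma$, then $\Phi(sS)\ge2\gamma s-\|\Sigma_x\|s^2$ for $s\ge0$. Take $s=\gamma/\|\Sigma_x\|$.
\end{proof}

\section{Numerical Data}
We give two examples with $k=2$ that can be checked by hand.

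First let $n=3$ and
\[
J_1=I,\quad J_2=\begin{bmatrix}1&0\\0&4\end{bmatrix},\quad J_3=\begin{bmatrix}2&\rho\\\rho&5\end{bmatrix},\quad\rho^2<10 .
\]
The matrix \eqref{Q} has positive diagonal entries and determinant $(z^2-2)^2+(9-\rho^2)z^2$. By Theorem \ref{order}(a), the star is recovered exactly when $|\rho|\le3$. In that range $C(X)=\frac12\log(55-\rho^2)$. The coherence condition of \cite{SCPW} reads $J_i\prec\sum_{j\ne i}J_j$ in our notation. It fails for every $\rho$, because $J_1+J_2-J_3$ has trace zero.

Next let $n=4$ and $A_1=aI_2$ with $a\ge1$. Let $A_j=v_j'$ for $j=2,3,4$, where the $v_j$ are unit vectors at mutual angles of $120^\circ$. The minimum of $\sum_j|v_j'u|$ over unit vectors is $\sqrt3$, so a dominated direction exists exactly when $a>\sqrt3$. On the other hand, $\sum_jv_jv_j'=\frac32I$ gives
\[
\sum_j\|v_j'S\|_*=\sum_j\|v_jv_j'S\|_*\ge\tfrac32\|S\|_*,
\]
with equality at $S=I$. By Theorem \ref{strong}(a), the star is recovered exactly when $a\le3/2$.

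The value $a=13/\sqrt{62}\approx1.651$ lies between these two thresholds. Here $S=I/\sqrt{420}$, with the roots \eqref{signs}, satisfies \eqref{fix} and generates
\[
D_1=\tfrac{168}{155}I_2,\qquad D_2=D_3=D_4=\tfrac{20}{21}.
\]
This $D$ is feasible by Lemma \ref{feas}, and $T=(D-I)^{-1}AS$ is a certificate. The solution has rank $3$ by \eqref{rank0}. It saves $\frac12\log\frac{20480}{20181}\approx0.0074$ nats over the star, although every latent direction passes the scalar test.

\end{document}
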